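# A Short Proof of LP Rounding for the Active Time Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the active time problem. Jobs with integral release times, deadlines and lengths may be preempted at integral times, at most $g$ jobs run in a time slot, and the number of slots in use is to be minimized. Călinescu and Wang showed that a solution of the natural linear program can be rounded to a feasible set of slots of at most twice its cost. For $n$ jobs and $T$ slots their rounding takes $O(n+T)$ operations, after which one maximum flow gives the schedule. We give a short, self-contained proof of this theorem. A single local rule chooses the slots, and a single explicit assignment shows that they suffice.

## 1 Introduction

A machine that runs several jobs in parallel may use the same energy whether it is fully or lightly loaded. It then pays to gather the jobs into few time slots. Chang, Gabow and Khuller [3] introduced the active time model to study this question. When each job has one window and an arbitrary integral length, the problem is NP-complete [7].

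Chang, Khuller and Mukherjee [4] proved that the natural linear program (LP) can be rounded within a factor of 2, which is tight. They shift the LP solution to the right and then process the deadlines in order, with repeated maximum flow computations. Călinescu and Wang [1] obtained the same bound with a rounding that takes linear time once the LP is solved. Kumar and Khuller [6] gave a short proof that closing slots greedily from left to right, with a feasibility test for each slot, is a 2-approximation. Their guarantee is relative to the integral optimum, so it implies neither the bound against the LP nor the fast rounding. For nested windows, Cao et al. [2] reached the ratio $9/5$ with a stronger LP.

In this paper we simplify the proof of the rounding theorem of [1], keeping both its bound against the LP and its running time. The only earlier proofs of that bound known to us are those of [4] and [1].

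Our framework comes from [1]. We mark the slots where the accumulated LP cost reaches a multiple of $1/2$, open them, and let a slot with two marks open one neighbor. The ideas of splitting a job between two marked slots, and of trading the jobs that end at a slot against those that start there, also come from [1]. The main difficulty in that paper is that two marked slots may choose the same neighbor. It is resolved there by doubleton chains, forward and backward shifting, two kinds of paths and a recursion.

We need none of these, because of two observations. First, a marked slot can be filled before anything is sent to its neighbor, much as slots are filled in the preprocessing of [4]. The overflow is then less than half a slot, so *choosing the same neighbor twice is harmless*. Second, the splitting of jobs follows from one triangle inequality for the distance to the nearest integer. This replaces the six job classes and the separate treatment of unlucky and bad jobs in [1] by two classes. The only outside result we use is the integrality of maximum flows.

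Section 2 gives the LP and states the theorem. Section 3 hands all the workload to the marked slots. Section 4 moves the overflow to their neighbors and completes the proof.

## 2 Formulation

Let $\mathcal T=\{1,\dots,T\}$ be the set of time slots, $J$ a set of $n$ jobs, and $g$ a positive integer. Job $j$ has a positive integral length $p_j$ and a *window* $I_j=\{r_j+1,\dots,d_j\}\subseteq\mathcal T$. A set $S$ of *open* slots is *feasible* if every job $j$ can be given $p_j$ distinct slots of $S\cap I_j$ so that no slot receives more than $g$ jobs. We seek a smallest feasible set.

**Linear Programming Formulation.** The relaxation used in [4, 1] minimizes $\sum_t x_t$ subject to $y_{jt}=0$ for $t\notin I_j$ and

$$
\sum_{t}y_{jt}=p_j,\qquad \sum_{j}y_{jt}\le g\,x_t,\qquad 0\le y_{jt}\le x_t\le 1\qquad (j\in J,\ t\in\mathcal T).
$$

For $A\subseteq\mathcal T$, write $x(A)=\sum_{t\in A}x_t$ and $y_j(A)=\sum_{t\in A}y_{jt}$. The following standard fact is also used in [4, 1].

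**Fact 1.** *Suppose that each job $j$ can be spread over $S\cap I_j$, in amounts from $[0,1]$ that sum to $p_j$, so that every slot has total workload at most $g$. Then $S$ is feasible, and one maximum flow computation finds a schedule.*

*Proof.* Join a source to each job $j$ with capacity $p_j$, job $j$ to each slot of $S\cap I_j$ with capacity $1$, and each slot of $S$ to a sink with capacity $g$. The given amounts form a flow of value $\sum_j p_j$. A network with integral capacities has an integral maximum flow [5], and here such a flow is a schedule. ∎

We prove the main result of [1] in the following form.

**Theorem 1.** *Given any feasible LP solution $(x,y)$, a feasible set $S$ with $|S|\le 2x(\mathcal T)$ can be found in $O(n+T)$ arithmetic operations. One maximum flow computation then gives a schedule on $S$.*

Starting from an optimal LP solution, this is a 2-approximation in time polynomial in $n$ and $T$.

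## 3 LP Rounding

Fix a feasible solution $(x,y)$, and let $X_t=x_1+\dots+x_t$ with $X_0=0$. Give slot $t$

$$
m_t=\lfloor 2X_t\rfloor-\lfloor 2X_{t-1}\rfloor\in\{0,1,2\}
$$

*time marks*. There are $\lfloor 2x(\mathcal T)\rfloor$ marks in all, and they will pay for the open slots.

Let $\Gamma$ be the set of marked slots. A *gap* is a maximal interval of unmarked slots. Its *borders* are the marked slots adjacent to it, of which there are at most two. For $t\in\Gamma$, let $N_t$ be the union of the gaps adjacent to $t$, and define the *excess*

$$
e_t=x_t+x(N_t)-1 .
$$

**Fact 2.** *Every gap $G$ has $x(G)<1/2$. If $e_t>0$, then $m_t=2$ and $e_t<1/2$.*

*Proof.* By the definition of $m_t$, an interval $A$ with $k$ marks has $2x(A)<k+1$. Apply this to $G$, which has no marks, and to $N_t\cup\{t\}$, which has $m_t$ marks. ∎

**Definition 1.** A slot $t$ is *interior* to $I_j$ if $t-1,t,t+1\in I_j$. Job $j$ is *long* if some marked slot is interior to $I_j$, and *short* otherwise.

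We now hand the workload of each gap to its borders. The amount of job $j$ handed to slot $t$ is its *share* $z_{jt}$.

**Lemma 1.** *There are shares $z_{jt}\ge0$, for $j\in J$ and $t\in\Gamma$, with the following properties.*

- **P(i)** *Every job $j$ has $\sum_{t\in\Gamma}(y_{jt}+z_{jt})=p_j$ and $z_{jt}\le y_j(N_t)$.*
- **P(ii)** *If $j$ is long and $z_{jt}>0$, then $t$ is interior to $I_j$.*
- **P(iii)** *If $j$ is short, then $z_{jt}\le\min\{y_{jt},1-y_{jt}\}$ and $\sum_{t\in\Gamma}z_{jt}<1/2$.*

*Proof.* For each job $j$ and each gap $G$ that meets $I_j$, we divide $y_j(G)$ among the borders of $G$. Any such division satisfies P(i).

If $j$ is long, fix a marked slot $u$ interior to $I_j$, and give all of $y_j(G)$ to the border of $G$ on the side of $u$. This border equals $u$ or lies between $G$ and $u$, so it is interior to $I_j$.

If $j$ is short, then $I_j$ meets at most one gap, since two gaps are separated by a marked slot. If it meets none, all shares of $j$ are zero. Otherwise $I_j$ is contained in the union of one gap $G$ and its set $D$ of borders. Hence $y_j(G)+y_j(D)=p_j$ is an integer. Let $\|a\|$ denote the distance from $a$ to the nearest integer. Since $y_j(G)\le x(G)<1/2$, the triangle inequality gives

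$$
y_j(G)=\|y_j(G)\|=\|y_j(D)\|\le\sum_{t\in D}\|y_{jt}\|=\sum_{t\in D}\min\{y_{jt},1-y_{jt}\}.
$$

So $y_j(G)$ can be divided as P(iii) requires. ∎

By P(i) and the LP constraints, every $t\in\Gamma$ satisfies

$$
z_{jt}\le x(N_t)\quad\text{for all } j,\qquad\qquad \sum_j z_{jt}\le g\,x(N_t). \tag{1}
$$

## 4 Final Rounding Scheme

Each slot with positive excess opens one neighbor. The short jobs choose this neighbor by a vote, weighted by their shares.

**Definition 2.** Let $t\in\Gamma$ have $e_t>0$. Then $x(N_t)\ge e_t>0$, so at least one of $t-1,t+1$ is an unmarked slot. For each such slot $s$, let $Z_t(s)$ be the sum of $z_{jt}$ over the short jobs with $s\in I_j$. The *partner* $t'$ of $t$ is an unmarked neighbor that maximizes $Z_t(s)$, with ties broken arbitrarily.

**Algorithm 1: Rounding Scheme**

1. Compute the time marks, the excesses, and the shares of the short jobs.
2. Open every slot $t\in\Gamma$.
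3. For every $t\in\Gamma$ with $e_t>0$, open its partner $t'$.

**Lemma 2.** *The set of slots opened by Algorithm 1 is feasible.*

*Proof.* We construct the amounts required by Fact 1. Let $t\in\Gamma$ have $e_t>0$, and let $Z_t$ be the sum of $z_{jt}$ over all short jobs. If a short job has $z_{jt}>0$, then its window contains $t$ by P(iii) and meets $N_t$ by P(i). It therefore contains an unmarked neighbor of $t$. This shows that $Z_t(t')\ge Z_t/2$. Put

$$
\mu_t=\frac{e_t}{x(N_t)}\le1,\qquad \rho_t=\frac{Z_t}{Z_t(t')}\le2,
$$

with $\rho_t=1$ if $Z_t=0$, and define

$$
w_{jt}=\begin{cases}
\mu_t z_{jt} & \text{if $j$ is long,}\\
\rho_t\mu_t z_{jt} & \text{if $j$ is short and } t'\in I_j,\\
0 & \text{otherwise.}
\end{cases}
$$

Thus a fraction $\mu_t$ of the shares is passed on, and the short jobs that can use $t'$ make up for those that cannot. If $e_t\le0$, put $\mu_t=0$ and $w_{jt}=0$. In both cases the definitions and Fact 2 give

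$$
\sum_j w_{jt}=\mu_t\sum_j z_{jt},\qquad 0\le w_{jt}\le2z_{jt}, \tag{2}
$$

$$
x_t+(1-\mu_t)\,x(N_t)\le1,\qquad \mu_t\,x(N_t)<\tfrac12 . \tag{3}
$$

For every job $j$ and every $t\in\Gamma$, assign

$$
y_{jt}+z_{jt}-w_{jt}\ \text{ to slot } t,\qquad w_{jt}\ \text{ to the partner } t' \text{ (if there is one).}
$$

By P(i), job $j$ is assigned $p_j$ in total. By P(ii), P(iii) and the definition of $w_{jt}$, nothing is assigned outside $I_j$. It remains to check the two kinds of open slots, using (1)–(3).

*A marked slot $t$.* Partners are unmarked, so $t$ receives nothing from other marked slots. Its total workload is

$$
\sum_j y_{jt}+(1-\mu_t)\sum_j z_{jt}\le g\bigl(x_t+(1-\mu_t)x(N_t)\bigr)\le g .
$$

A long job has the nonnegative amount $y_{jt}+(1-\mu_t)z_{jt}\le x_t+(1-\mu_t)x(N_t)\le1$. The amount of a short job differs from $y_{jt}$ by $|z_{jt}-w_{jt}|\le z_{jt}$, so it lies in $[0,1]$ by P(iii).

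*A partner $s$.* It receives workload from at most two marked slots, $s-1$ and $s+1$. Each such slot $t$ sends at most $g\mu_t x(N_t)<g/2$ in total, and at most $\mu_t x(N_t)<1/2$ of any long job. So the total workload in $s$ is below $g$, and each long job has amount below $1$. A short job has amount at most $2\sum_{t\in\Gamma}z_{jt}<1$ by P(iii). ∎

*Proof of Theorem 1.* Let $S$ be the set opened by Algorithm 1. It is feasible by Lemma 2, and Fact 1 gives the schedule. By Fact 2, only slots with two marks open a partner. Hence

$$
|S|\le\sum_{t\in\Gamma}m_t=\lfloor2x(\mathcal T)\rfloor\le2x(\mathcal T).
$$

**Running Time Analysis.** The marks, gaps, excesses and prefix counts of marked slots take $O(T)$ operations. The prefix counts decide in $O(1)$ operations whether a job is short. The gap workload of a short job $j$ is $p_j$ minus its values $y_{jt}$ at the marked ends of its window. So its shares, of which at most two are nonzero, and their contributions to the sums $Z_t(s)$ take $O(1)$ operations. Each partner is then found by at most one comparison, independently of all other partners. The shares of long jobs and the values $w_{jt}$ are needed only in the proof. Algorithm 1 therefore takes $O(n+T)$ operations. ∎

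## References

[1] Gruia Călinescu and Kai Wang. A new LP rounding algorithm for the active time problem. *Journal of Scheduling*, 2021. Our comparisons refer to the manuscript *New approach of LP Rounding Algorithm for the Active Time Problem*, December 23, 2020.

[2] Nairen Cao, Jeremy T. Fineman, Shi Li, Julián Mestre, Katina Russell, and Seeun William Umboh. Nested active-time scheduling. arXiv:2207.12507, 2022.

[3] Jessica Chang, Harold N. Gabow, and Samir Khuller. A model for minimizing active processor time. *Algorithmica*, 70(3):368–405, 2014.

[4] Jessica Chang, Samir Khuller, and Koyel Mukherjee. LP rounding and combinatorial algorithms for minimizing active and busy time. *Journal of Scheduling*, 20(6):657–680, 2017.

[5] Lester R. Ford and Delbert R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[6] Saurabh Kumar and Samir Khuller. Brief announcement: A greedy 2 approximation for the active time problem. In *Proceedings of the 30th Symposium on Parallelism in Algorithms and Architectures*, pages 347–349. ACM, 2018.

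[7] Sagnik Saha and Manish Purohit. NP-completeness of the active time scheduling problem. arXiv:2112.03255, 2021.
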